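\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Boundedness of DCA Sequences in Indefinite Quadratic Programming under General DC Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} For a solvable indefinite quadratic program under linear constraints, the sequences of the DC algorithm (DCA) are known to be bounded for two special quadratic decompositions of the objective function. This paper studies the same question for any DC decomposition whose second component is continuous and strictly convex on the constraint set. The answer depends on the choice of subgradients. Suppose that the subgradient produced by each subproblem is used in the next one, as in mirror descent, dual averaging, and the Bregman proximal point method. Then every DCA sequence is bounded, all its cluster points are Karush-Kuhn-Tucker points, and the objective values converge at the rate $o(1/k)$. The whole sequence converges if the second component is locally H\"older continuous, and it converges $R$-linearly if that component is a $C^2$ function with positive definite Hessian. If the gradient of a differentiable component is used instead, as in the classical algorithms, then each sequence either converges to a Karush-Kuhn-Tucker point or tends to infinity. The second case does occur, for a solvable bilinear program in $\R^7$ with strongly convex $C^\infty$ components.
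\end{quote}

\section{Introduction}

The indefinite quadratic programming problem under linear constraints (IQP for short) is a basic test case for the DC (Difference-of-Convex-functions) algorithm of Pham Dinh and Le Thi \cite{PL}, abbreviated to DCA. One writes the objective function as $f=g-h$, with $g$ and $h$ convex, and solves a sequence of convex subproblems in which $h$ is linearized. There are infinitely many such decompositions, and each gives its own algorithm.

\medskip
The general convergence theorems for DCA, including those of Le Thi, Huynh, and Pham Dinh \cite{LHP} for subanalytic data, assume that the iterative sequence is bounded. For the IQP this is a real restriction, because a solvable problem may have unbounded level sets and an unbounded set of Karush-Kuhn-Tucker points (KKT points). Le Thi, Pham Dinh, and Yen \cite[p.~489]{LPY} conjectured that \textit{solvability of the IQP forces boundedness} for the projection DC decomposition algorithm (Algorithm~A) and the proximal DC decomposition algorithm (Algorithm~B). Tuan \cite{Tuan} proved this for Algorithm~A, and Cuong, Lim, and Yen \cite{CLY} proved it for Algorithm~B. Thieu \cite{Thieu} has recently studied a related dynamical system. These works rely on the error bound of Luo and Tseng \cite{LT}, which is applicable because, for a quadratic decomposition, a short step implies a small KKT residual.

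\medskip
This leaves the following question: \textit{Is boundedness of DCA sequences a property of the solvable IQP itself, or only of those special decompositions?} For a general decomposition, a short step gives no control of the residual. We will see that the answer depends on how the subgradient of $h$ is chosen on the boundary of the constraint set. There are two natural choices:

\vskip6pt
- take the gradient of a differentiable extension of $h$, as Algorithms A and B do (Algorithm~G below);

- keep the subgradient delivered by the last subproblem, multipliers included (Algorithm~M below).

\vskip6pt
\noindent For components of entropy type, the second choice is the only possible one. It covers mirror descent, dual averaging, and the Bregman proximal point method with a constant step size.

\medskip
Our first aim is to prove that \textit{for a solvable IQP and any decomposition with $h$ continuous and strictly convex on the constraint set, every sequence generated by Algorithm~M is bounded, has only KKT cluster points, and converges in value at the rate $o(1/k)$} (Theorem~\ref{main}). No differentiability, strong convexity, growth condition, or subanalyticity of $h$ is needed. If $h$ is locally H\"older continuous, or just Dini continuous, the whole sequence converges. If $h$ is the restriction of a $C^2$ function with positive definite Hessian, the convergence is $R$-linear.

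\medskip
Our second aim is to show that \textit{the conjecture does not extend to Algorithm~G with general decompositions}. A sequence generated by that algorithm for a solvable IQP either converges to a KKT point or tends to infinity (Theorem~\ref{alternative}). We construct an example of the second case in which both components are strongly convex and of class $C^\infty$ (Theorem~\ref{counter}). With the same decomposition, Algorithm~M converges $R$-linearly from every starting point.

\medskip
For convex objective functions, results like Theorem~\ref{main} are classical; see \cite{BBT,CT,Kiwiel}. Much less is known without convexity. Losert and Akin \cite{LA} proved convergence of the selection dynamics, which is tied to the Shannon entropy, for quadratic functions on a simplex. Chen and So \cite{CS} and Chen, Fan, and So \cite{CFS} have studied the convergence of Bregman iterates near the boundary. The general theorems of \cite{CFS} concern bounded sequences and require a Kurdyka-\L ojasiewicz property adapted to the kernel. Anagnostides, Panageas, Patris, and Sandholm \cite{APPS2} showed that dual averaging can fail to converge for smooth objectives, and proved convergence of its Euclidean continuous-time version for analytic ones. The same authors \cite{APPS1} showed that, even for bilinear objectives, it can take exponentially long to reach an approximate KKT point. To our knowledge, boundedness for general kernels has not been established before for indefinite quadratic programs on unbounded polyhedra.

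\medskip
The proof of boundedness has two ingredients. The first is an exact formula for the value of $f$ at the average of the iterates. Passing to averages is a familiar idea in the theory of learning in games \cite{HSV,MS}. The second, Proposition~\ref{key}, says that a quadratic function bounded below on a polyhedron satisfies, near any level, the basic inequality of convex minimization up to a term of higher order, with a comparison point in a fixed compact set.

\medskip
Section 2 presents the algorithms. Section 3 proves the convergence theorem for Algorithm~M, and Section 4 treats Algorithm~G. Stability, sharpness of the rate, and open questions are discussed in Section 5.

\section{Preliminaries}

We study the problem
\begin{equation}\label{QP}
\min\Big\{f(x):=\frac12x^TQx+q^Tx\,:\,x\in C\Big\},\qquad C:=\{x\in\R^n\,:\,Ax\ge b\}\neq\emptyset,
\end{equation}
where $Q\in\R^{n\times n}$ is symmetric, $A\in\R^{m\times n}$, $q\in\R^n$, and $b\in\R^m$. The indicator function of $C$ is $\delta_C$. The normal cone $N_C(x)$ is generated by the vectors $-A_i^T$ with $A_ix=b_i$, so $C$ has only finitely many distinct normal cones. A point $x\in C$ is a \textit{KKT point} if $\langle\nabla f(x),u-x\rangle\ge0$ for all $u\in C$. The set of KKT points is denoted by $C^*$.

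For a given $\gamma\in\R$, we put
\begin{equation}\label{Phi}
\Phi(u,x):=u^TQx+q^T(u+x)-2\gamma=\langle\nabla f(x),u-x\rangle+2\big(f(x)-\gamma\big).
\end{equation}
This function is symmetric and is affine in each argument.

\begin{Definition}{\rm A function $h:\R^n\to\R\cup\{+\infty\}$ is a \textit{kernel} for \eqref{QP} if it is finite, continuous, and strictly convex on $C$, it equals $+\infty$ outside $C$, and $g:=f+h$ is convex. A kernel is \textit{Dini continuous} if, on each compact subset of $C$, its modulus of continuity $\omega$ satisfies $\int_0^1\omega(t)t^{-1}dt<\infty$.}
\end{Definition}

Locally H\"older continuous kernels are Dini continuous. Examples are obtained by adding to $\frac\rho2\|x\|^2+\delta_C(x)$, where $\rho>\|Q\|$, any finite convex function on $\R^n$, or the entropy $\sum_i(A_ix-b_i)\ln(A_ix-b_i)$, or $-\sum_i(A_ix-b_i)^p$ with $0<p<1$.

With the usual convention $(+\infty)-(+\infty)=+\infty$, problem \eqref{QP} is the DC program of minimizing $g-h$. Given $x^k\in C$ and $y^k\in\partial h(x^k)$, DCA selects
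\begin{equation}\label{DCA}
x^{k+1}\in{\rm argmin}\big\{g(x)-\langle y^k,x\rangle\,:\,x\in\R^n\big\}.
\end{equation}
The optimality condition for this subproblem is
\begin{equation}\label{opt}
y^k-\nabla f(x^{k+1})\in\partial h(x^{k+1}).
\end{equation}

\medskip
{\bf Algorithm G.} (\textit{Gradient rule}) Let $h=h_0+\delta_C$, where $h_0:\R^n\to\R$ is convex and differentiable. Start from $x^0\in C$ and use \eqref{DCA} with $y^k:=\nabla h_0(x^k)$.

\medskip
{\bf Algorithm M.} (\textit{Mirror rule}) Let $h$ be any kernel. Start from $x^0\in C$ and $y^0\in\partial h(x^0)$, and use \eqref{DCA} with $y^{k+1}:=y^k-\nabla f(x^{k+1})$.

\begin{Remark}{\rm Algorithm B is Algorithm G with $h_0(x)=\frac\rho2\|x\|^2$. Algorithm A, with $\rho$ greater than the largest eigenvalue of $Q$, is Algorithm G with $h_0(x)=\frac12x^T(\rho I-Q)x$.

If $\partial h$ is at most single-valued, then by \eqref{opt} every DCA sequence is generated by Algorithm M. This is the Bregman proximal point method with kernel $h$, and also mirror descent with kernel $g$; cf.\ \cite{FFS}. For nonsmooth kernels and convex $f$, the rule appears in \cite{Kiwiel}. If $x^0$ minimizes $g$ and $y^0=-\nabla f(x^0)$, then $x^{k+1}$ minimizes $g(x)+\sum_{j=0}^k\langle\nabla f(x^j),x\rangle$, which is dual averaging \cite{Nesterov}.}
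\end{Remark}

For any sequence of pairs $(x^k,y^k)$ with $y^k\in\partial h(x^k)$, define the \textit{Bregman distances}
$$D_k(u):=h(u)-h(x^k)-\langle y^k,u-x^k\rangle\ge0\qquad(u\in C).$$
The next lemma collects known facts; see \cite{Pauwels} and the references there.

\begin{Lemma}\label{Breg} For any kernel $h$, the following assertions hold.
\begin{itemize}
\item[{\rm(a)}] Each $D_k$ has bounded level sets.
\item[{\rm(b)}] If $u^k,v^k\in C$, $\{u^k\}$ is bounded, $D_k(u^k)\to0$, and $D_k(v^k)\to0$, then $u^k-v^k\to0$.
\item[{\rm(c)}] If $x^k\to x^*$, then $D_k(x^*)\to0$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The closed convex function $D_k$ has the unique minimizer $x^k$, so \cite[Corollary~8.7.1]{Rock} applies.

(b) Suppose that $\|u^k-v^k\|\ge\varepsilon>0$ along a subsequence. Take $w^k\in[u^k,v^k]$ with $\|w^k-u^k\|=\varepsilon$. By convexity, $D_k(w^k)\to0$. Hence
$$h(u^k)+h(w^k)-2h\Big(\frac{u^k+w^k}2\Big)\le D_k(u^k)+D_k(w^k)\to0.$$
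Any cluster point of $\{(u^k,w^k)\}$ then contradicts the strict convexity of $h$.

(c) As $C$ is polyhedral, $2x^k-x^*\in C$ for large $k$. Therefore
$$D_k(x^*)\le D_k(x^*)+D_k(2x^k-x^*)=h(x^*)+h(2x^k-x^*)-2h(x^k),$$
and the right-hand side tends to zero.
\end{proof}

\begin{Lemma}\label{basic} Suppose that \eqref{QP} has a solution. Then both algorithms are well defined and $f(x^k)$ decreases to a finite limit $\gamma$. Put $e_k:=f(x^k)-\gamma$ and $d_k:=D_{k-1}(x^k)$, and use this $\gamma$ in \eqref{Phi}. For all $k\ge1$ and $u\in C$,
\begin{align}
e_k+d_k&\le e_{k-1},\label{descent}\\
D_k(u)&\le D_{k-1}(u)+\Phi(u,x^k)-2e_k-d_k.\label{three}
\end{align}
For Algorithm M, \eqref{three} is an equality.
\end{Lemma}
\begin{proof}
Up to a constant, the objective function in \eqref{DCA} is $f+D_k$. It attains its minimum by Lemma~\ref{Breg}(a), since $f$ is bounded below on $C$. Comparing its values at $x^{k+1}$ and $x^k$ gives the monotonicity of $f(x^k)$ and \eqref{descent}. Next,
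$$D_k(u)-D_{k-1}(u)=\langle y^{k-1}-y^k,u-x^k\rangle-d_k.$$
The vector $y^{k-1}-y^k-\nabla f(x^k)$ is zero for Algorithm M. For Algorithm G it belongs to $N_C(x^k)$, by \eqref{opt}. It remains to use \eqref{Phi}.
\end{proof}

\section{Convergence Theorem}

We first prove an inequality that involves neither the kernel nor the algorithm. Fix $\gamma\in\R$. Since $C$ is the sum of a polytope and a finitely generated cone, there are $G\in\R^{n\times N}$ and $a\in\{0,1\}^N$ such that
$$C=\{G\xi\,:\,\xi\in P\},\qquad P:=\{\xi\in\R^N\,:\,\xi\ge0,\ a^T\xi=1\}.$$
Define the symmetric matrix $M:=G^TQG+G^Tqa^T+aq^TG-2\gamma aa^T$. For $\zeta,\xi\in P$ we have
$$\zeta^TM\xi=\Phi(G\zeta,G\xi),\qquad E(\xi):=\frac12\xi^TM\xi=f(G\xi)-\gamma.$$

Let $\xi\in P$ with $E(\xi)>0$, and let $\varepsilon>0$. We call $\zeta\in P$ an \textit{$\varepsilon$-anchor} of $\xi$ if
$$\zeta\le(1+\varepsilon)\xi,\qquad\|\zeta-\xi\|\le\varepsilon,\qquad\zeta^TM\xi\le(1+\varepsilon)E(\xi).$$
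These conditions become weaker as $\varepsilon$ grows. Note that $\zeta=\xi$ would give the factor $2$ in the last one.

\begin{Lemma}\label{anchor} For every $R>0$ there exist $c>0$ and $\delta_0\in(0,1)$ such that every $\xi\in P$ with $\|\xi\|\le R$ and $0<E(\xi)\le\delta\le\delta_0$ has a $\delta^c$-anchor.
\end{Lemma}
\begin{proof}
Let $\xi^*\in P$ satisfy $E(\xi^*)=0$, and let $\varepsilon>0$. We claim that every $\xi\in P$ with $E(\xi)>0$ that is close enough to $\xi^*$ has an $\varepsilon$-anchor.

Put $\lambda:=M\xi^*$ and $v:=\xi-\xi^*$. For any $w\in\R^N$,
$$E(\xi)=\sum_jE_j,\qquad(\xi^*+w)^TM\xi=E(\xi)+\sum_jT_j,$$
where
$$E_j:=v_j\Big(\lambda_j+\frac12(Mv)_j\Big),\qquad T_j:=w_j\big(\lambda_j+(Mv)_j\big)-\frac12v_j(Mv)_j.$$
Fix $t\in(0,1)$. We choose each $w_j$ so that $T_j\le tE_j$ whenever $\|v\|$ is small.
\begin{itemize}
\item If $\lambda_j=0$, take $w_j=\frac{1+t}2v_j$. Then $T_j=tE_j$.
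\item If $\lambda_j>0$ and $\xi_j^*=0$, take $w_j=0$. Here $v_j\ge0$, so $tE_j-T_j=v_j\big(t\lambda_j+\frac{1+t}2(Mv)_j\big)\ge0$.
\item If $\lambda_j<0$ and $\xi_j^*=0$, take $w_j=v_j\ge0$. Then $T_j=E_j\le0$, so $T_j\le tE_j$.
\item If $\lambda_j\ne0$ and $\xi_j^*>0$, take $w_j=-\frac t2\xi_j^*\,{\rm sign}\,\lambda_j$. As $v\to0$, we have $T_j\to-\frac t2\xi_j^*|\lambda_j|<0$ and $E_j\to0$.
\end{itemize}
Thus $\zeta':=\xi^*+w$ satisfies $(\zeta')^TM\xi\le(1+t)E(\xi)$. If $\xi_j^*=0$, then $0\le\zeta_j'\le\xi_j$. If $\xi_j^*>0$, then $\zeta_j'/\xi_j$ tends to $1$ or to $1\pm t/2$ as $v\to0$. Hence, for small $\|v\|$,
$$0\le\zeta'\le(1+t)\xi,\qquad\|\zeta'-\xi\|\le t\|\xi^*\|,\qquad|a^T\zeta'-1|\le t.$$
If $t$ was chosen small enough in terms of $\varepsilon$ and $\|\xi^*\|$, then $\zeta'/(a^T\zeta')$ is an $\varepsilon$-anchor of $\xi$. This proves the claim.

For $\delta>0$, let $S_\delta$ be the set of all $\varepsilon>0$ such that every $\xi\in P$ with $\|\xi\|\le R$ and $0<E(\xi)\le\delta$ has an $\varepsilon$-anchor. Put $\varepsilon(\delta):=\inf(S_\delta\cup\{1\})$. By the claim and compactness, $\varepsilon(\delta)\to0$ as $\delta\to0^+$. By the Tarski-Seidenberg theorem, $\varepsilon(\cdot)$ is semialgebraic. Near $0^+$, a semialgebraic function is either identically zero or asymptotic to a nonzero multiple of a rational power of its argument (see \cite{BCR}). So there is $c>0$ with $\varepsilon(\delta)<\delta^c$ for all small $\delta$.
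\end{proof}

The next lemma moves a level set into a compact set. Its proof follows the minimal-norm argument that Blum and Oettli \cite{BO} used for the Frank-Wolfe theorem. Consider the closed convex cone
$$Z:=\{d\in\R^N\,:\,d\ge0,\ a^Td=0,\ \zeta^TMd\ge0\ \ \forall\zeta\in P\}.$$

\begin{Lemma}\label{split} If $f$ is bounded below on $C$, then there is $R_0>0$ such that every $\xi\in P$ with $E(\xi)\le1$ can be written as $\xi=\hat\xi+d$, where $\hat\xi\in P$, $\|\hat\xi\|\le R_0$, $d\in Z$, and
\begin{equation}\label{splitineq}
E(\hat\xi)\le E(\hat\xi)+\hat\xi^TMd\le E(\xi).
\end{equation}
\end{Lemma}
\begin{proof}
Let $d\ge0$ and $a^Td=0$. For each $\zeta\in P$, the function
$$t\mapsto E(\zeta+td)=E(\zeta)+t\,\zeta^TMd+\frac{t^2}2d^TMd$$
is bounded below on $[0,\infty)$. Hence $d^TMd\ge0$, and $d^TMd=0$ implies $d\in Z$. It follows that \eqref{splitineq} holds whenever $\xi=\hat\xi+d$ with $\hat\xi\in P$ and $d\in Z$.

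Take for $\hat\xi$ the point of least norm in $P\cap(\xi-Z)$. Suppose that $E(\xi^i)\le1$ and $\|\hat\xi^i\|\to\infty$ for some sequence $\xi^i\in P$. We may assume that $\hat\xi^i/\|\hat\xi^i\|\to\bar d$. Then $\bar d\ge0$, $\|\bar d\|=1$, and $a^T\bar d=0$. Since $E(\hat\xi^i)\le1$, we also have $\bar d^TM\bar d\le0$. Thus $\bar d\in Z$. For large $i$ we have $0\le\hat\xi^i-\bar d\le\hat\xi^i$. So $\hat\xi^i-\bar d$ belongs to $P\cap(\xi^i-Z)$ and has smaller norm than $\hat\xi^i$, a contradiction.
\end{proof}

\begin{Proposition}\label{key} Suppose that $f$ is bounded below on $C$, and let $\gamma\in\R$.
\begin{itemize}
\item[{\rm(a)}] There exist a compact set $K\subset C$ and constants $c,\delta_0>0$ with the following property. If $0\le\delta\le\delta_0$, $x\in C$, and $f(x)\le\gamma+\delta$, then some $u\in K$ satisfies
\begin{equation}\label{keyineq}
\langle\nabla f(x),x-u\rangle\ge f(x)-\gamma-\delta^{1+c}.
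\end{equation}
\item[{\rm(b)}] For every bounded set $X\subset C$ there exist $c,\delta_0>0$ with the following property. If $0\le\delta\le\delta_0$, $x\in X$, and $f(x)\le\gamma+\delta$, then \eqref{keyineq} holds for some $u\in C$ with $\|u-x\|\le\delta^c$.
\end{itemize}
\end{Proposition}
\begin{proof}
For $x=G\xi$ and $u=G\zeta$ with $\xi,\zeta\in P$, inequality \eqref{keyineq} reads $\zeta^TM\xi\le E(\xi)+\delta^{1+c}$.

(a) Take $R_0$ from Lemma~\ref{split}, and take $c,\delta_0$ from Lemma~\ref{anchor} with $R=R_0$. Put $K:=\{G\zeta:\zeta\in P,\ \|\zeta\|\le R_0+1\}$. Write $\xi=\hat\xi+d$ as in Lemma~\ref{split}. If $E(\hat\xi)\le0$, we take $\zeta=\hat\xi$, since \eqref{splitineq} gives
$$\hat\xi^TM\xi=2E(\hat\xi)+\hat\xi^TMd\le E(\xi).$$
Otherwise $0<E(\hat\xi)\le E(\xi)\le\delta$, and $\hat\xi$ has an $\varepsilon$-anchor $\zeta$ with $\varepsilon=\delta^c$. The vector $\varepsilon^{-1}\big((1+\varepsilon)\hat\xi-\zeta\big)$ belongs to $P$. As $d\in Z$, this gives $\zeta^TMd\le(1+\varepsilon)\hat\xi^TMd$. Consequently,
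$$\zeta^TM\xi\le(1+\varepsilon)\big(E(\hat\xi)+\hat\xi^TMd\big)\le(1+\varepsilon)E(\xi)\le E(\xi)+\delta^{1+c}.$$

(b) The set $X$ lies in a polytope contained in $C$. Lifting its vertices to $P$, we find $R$ such that each $x\in X$ equals $G\xi$ for some $\xi\in P$ with $\|\xi\|\le R$. If $E(\xi)\le0$, take $u=x$. Otherwise take $u=G\zeta$, where $\zeta$ is a $\delta^c$-anchor of $\xi$ from Lemma~\ref{anchor}. Then \eqref{keyineq} holds and $\|u-x\|\le\|G\|\delta^c$. Halving $c$ and decreasing $\delta_0$ removes the factor $\|G\|$.
\end{proof}

If $f$ is convex and $\gamma$ is its optimal value, then \eqref{keyineq} holds without the last term for any solution $u$. The proof below depends on the fact that, in the indefinite case, the coefficient of $f(x)-\gamma$ is still exactly $1$.

\begin{Theorem}\label{main} Suppose that \eqref{QP} has a solution. Let $h$ be any kernel, let $\{x^k\}$ be generated by Algorithm M, and put $\gamma=\lim_{k\to\infty}f(x^k)$.
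\begin{itemize}
\item[{\rm(a)}] The sequence $\{x^k\}$ is bounded, all its cluster points are KKT points, and $f(x^k)-\gamma=o(1/k)$.
\item[{\rm(b)}] If $h$ is Dini continuous, then $\{x^k\}$ converges to a KKT point $x^*$.
\item[{\rm(c)}] If $h=h_0+\delta_C$, where $h_0\in C^2(\R^n)$ has a positive definite Hessian at every point, then $\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}<1$.
\end{itemize}
\end{Theorem}
\begin{proof}
In the notation of Lemma~\ref{basic}, put
$$\bar x^k:=\frac1k\sum_{j=1}^kx^j,\qquad s_k:=\sum_{j=1}^k(2e_j+d_j),\qquad\sigma_k:=\frac1k\sum_{j=1}^ks_j,\qquad\delta_k:=\frac{\sigma_k}k.$$
Since $e_k\to0$ and $d_k\to0$, we have $0\le\sigma_k\le s_k=o(k)$. So $\delta_k\to0$. As $\{e_k\}$ is nonincreasing, for $k\ge2$ we also have
\begin{equation}\label{ssigma}
s_k-\sigma_k=(k-1)(\sigma_k-\sigma_{k-1})=\frac1k\sum_{j=1}^k(j-1)(2e_j+d_j)\ge(k-1)e_k\ge0.
\end{equation}

\textit{Step 1: the value of $f$ at the average.} Summing the equalities \eqref{three}, we obtain
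\begin{equation}\label{sum}
D_k(u)+s_k=D_0(u)+\sum_{j=1}^k\Phi(u,x^j)=D_0(u)+k\,\Phi(u,\bar x^k)\qquad\forall u\in C.
\end{equation}
For $k=i$ and $u=x^i$ this gives $\sum_{j\le i}\Phi(x^i,x^j)=s_i-D_0(x^i)$. Since $\Phi$ is symmetric and $\Phi(x^i,x^i)=2e_i$,
$$k^2\big(f(\bar x^k)-\gamma\big)=\frac12\sum_{i,j=1}^k\Phi(x^i,x^j)=\sum_{i=1}^k\big(s_i-D_0(x^i)-e_i\big).$$
The convexity of $D_0$ now yields
\begin{equation}\label{average}
k\big(f(\bar x^k)-\gamma\big)\le\sigma_k-D_0(\bar x^k).
\end{equation}
In particular, $f(\bar x^k)\le\gamma+\delta_k$.

Suppose that $u^k\in C$ satisfies \eqref{keyineq} with $x=\bar x^k$ and $\delta=\delta_k$. By \eqref{Phi}, this means that $\Phi(u^k,\bar x^k)\le f(\bar x^k)-\gamma+\delta_k^{1+c}$. Then \eqref{sum} and \eqref{average} give
\begin{equation}\label{master}
D_k(u^k)+(s_k-\sigma_k)+D_0(\bar x^k)\le D_0(u^k)+\sigma_k\delta_k^c.
\end{equation}
Each of the three terms on the left is nonnegative.

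\medskip
\textit{Step 2: the averages are bounded.} For large $k$, choose $u^k\in K$ by Proposition~\ref{key}(a), and put $H:=\max_KD_0$. By \eqref{ssigma} and \eqref{master},
$$(k-1)(\sigma_k-\sigma_{k-1})\le H+\sigma_k\delta_k^c.$$
Given $\eta>0$, put $\tau_k:=\sigma_k+H/\eta$. For large $k$ we have $\delta_k^c\le\eta$, so $(k-1)(\tau_k-\tau_{k-1})\le\eta\tau_k$. Thus $\tau_k\le\big(1-\frac\eta{k-1}\big)^{-1}\tau_{k-1}$, and therefore
\begin{equation}\label{slow}
\sigma_k=O(k^\eta)\qquad\mbox{for every }\eta>0.
\end{equation}
Hence $\sigma_k\delta_k^c=\sigma_k^{1+c}k^{-c}\to0$. Returning to \eqref{master}, we get $\limsup_kD_0(\bar x^k)\le H$. By Lemma~\ref{Breg}(a), $\{\bar x^k\}$ is bounded.

\medskip
\textit{Step 3: proof of} (a). Choose the points $u^k$ anew, now by Proposition~\ref{key}(b) with $X=\{\bar x^k:k\ge1\}$. Let $c$ be the corresponding exponent and $\theta:=c/2$. By \eqref{slow}, for large $k$,
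$$\|u^k-\bar x^k\|\le\delta_k^c\le k^{-\theta},\qquad\sigma_k\delta_k^c\le k^{-\theta}.$$
Let $\omega$ be the modulus of continuity of $D_0$ on a compact subset of $C$ containing all $u^k$ and $\bar x^k$. Then \eqref{master} implies that
\begin{equation}\label{fine}
D_k(u^k)+(s_k-\sigma_k)\le\omega(k^{-\theta})+k^{-\theta}\to0.
\end{equation}
By \eqref{ssigma}, $ke_k\to0$. By Lemma~\ref{Breg}(b) with $v^k=x^k$, we have $x^k-u^k\to0$. So $x^k-\bar x^k\to0$, and $\{x^k\}$ is bounded.

Let $x^*$ be a cluster point of $\{x^k\}$. Then $f(x^*)=\gamma$, and $x^*$ is also a cluster point of $\{\bar x^k\}$. By \eqref{sum}, $\Phi(u,\bar x^k)\ge-D_0(u)/k$ for every $u\in C$. In the limit,
\begin{equation}\label{KKT}
\langle\nabla f(x^*),u-x^*\rangle=\Phi(u,x^*)\ge0\qquad\forall u\in C.
\end{equation}
Thus $x^*\in C^*$.

\medskip
\textit{Step 4: proof of} (b). The functions $D_0$ and $h$ differ by an affine function, so $\int_0^1\omega(t)t^{-1}dt<\infty$. Hence $\sum_k\omega(k^{-\theta})/k<\infty$. By \eqref{ssigma} and \eqref{fine}, the series $\sum_k(\sigma_k-\sigma_{k-1})$ converges and $s_k-\sigma_k\to0$. So $s_k$ has a finite limit $s_\infty$.

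Take a cluster point $x^*$. By \eqref{KKT} and symmetry, $\Phi(x^*,x^j)\ge0$ for all $j$. Therefore \eqref{sum} shows that $D_k(x^*)+s_k$ is nondecreasing. By Lemma~\ref{Breg}(c), it tends to $s_\infty$ along a subsequence. Thus
$$D_k(x^*)\le s_\infty-s_k\to0,$$
and $x^k\to x^*$ by Lemma~\ref{Breg}(b).

\medskip
\textit{Step 5: proof of} (c). By (b), $x^k\to x^*$. We follow the scheme of \cite{LT,CLY}, with linear systems in place of the KKT error bound. Put $t_k:=\|x^k-x^{k-1}\|$ and $\nu^k:=y^k-\nabla h_0(x^k)\in N_C(x^k)$. Near $x^*$, the function $h_0$ is strongly convex and its gradient is Lipschitz. Since $\langle\nu^{k-1},x^k-x^{k-1}\rangle\le0$, there is $\mu>0$ such that, for large $k$,
\begin{equation}\label{lin}
d_k\ge\mu t_k^2,\qquad\nabla f(x^k)=y^{k-1}-y^k=\nu^{k-1}-\nu^k+O(t_k).
\end{equation}

For $\alpha\subset\{1,\dots,m\}$, let $A_\alpha$ and $b_\alpha$ consist of the rows indexed by $\alpha$, and let $\Pi_\alpha$ be the orthogonal projector onto $\ker A_\alpha$. The function $f$ is constant on the affine set
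$$V_\alpha:=\{x\,:\,A_\alpha x=b_\alpha,\ \Pi_\alpha\nabla f(x)=0\}.$$
Let $\alpha_k$ be the set of constraints active at $x^{k-1}$ or at $x^k$. By \eqref{lin}, $x^k$ satisfies the equations of $V_{\alpha_k}$ up to an error $O(t_k)$. Hence $x^*\in V_\alpha$ for every $\alpha$ that occurs infinitely often among the $\alpha_k$. For large $k$ there is therefore $v^k\in V_{\alpha_k}$ with $\|x^k-v^k\|=O(t_k)$ and $f(v^k)=\gamma$. By the choice of $\alpha_k$,
$$\langle\nu^k,x^k-v^k\rangle=0,\qquad\langle\nu^{k-1},x^k-v^k\rangle=\langle\nu^{k-1},x^k-x^{k-1}\rangle\le0.$$
Together with \eqref{lin} and \eqref{descent}, this gives a constant $\beta>0$ such that, for large $k$,
$$e_k=\langle\nabla f(x^k),x^k-v^k\rangle+O(t_k^2)\le\beta t_k^2\le\frac\beta\mu(e_{k-1}-e_k).$$
So $e_k\le\frac\beta{\beta+\mu}e_{k-1}$. The steps $t_k\le(e_{k-1}/\mu)^{1/2}$ are then bounded by a decreasing geometric sequence, and so is $\|x^k-x^*\|\le\sum_{j>k}t_j$.
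\end{proof}

\begin{Remark}{\rm The convexity of $g$ has not been used. Theorem~\ref{main} remains valid without it, provided that $x^{k+1}$ is a global minimizer in \eqref{DCA}. So it also covers, for instance, the entropic proximal point method on $\R^n_+$ with any constant step size.}
\end{Remark}

\section{Unbounded DCA Sequences}

For Algorithm G, relation \eqref{three} is only an inequality, and the derivation of \eqref{average} breaks down. We first show that escape to infinity is the only way in which this algorithm can fail. As in \cite{LA}, the Bregman distance from a cluster point serves as a local Lyapunov function. We combine it with the identification argument of Burke and Mor\'e \cite{BM}.

\begin{Theorem}\label{alternative} Suppose that \eqref{QP} has a solution, and let $\{x^k\}$ be generated by Algorithm G. Then either $\|x^k\|\to\infty$, or $\{x^k\}$ converges to a KKT point.
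\end{Theorem}
\begin{proof}
Suppose that $\{x^k\}$ has a cluster point $x^*$. Then $f(x^*)=\gamma$, and $\liminf_kD_k(x^*)=0$ by Lemma~\ref{Breg}(c).

Consider any subsequence along which $D_{k-1}(x^*)\to0$. Since $D_{k-1}(x^k)=d_k\to0$, Lemma~\ref{Breg}(b) shows that both $x^{k-1}$ and $x^k$ tend to $x^*$ along it. The gradient of a differentiable convex function is continuous, so
$$N_C(x^k)\ni\nabla h_0(x^{k-1})-\nabla h_0(x^k)-\nabla f(x^k)\to-\nabla f(x^*).$$
There are finitely many normal cones, and they are closed. Hence $-\nabla f(x^*)\in N_C(x^k)$ for all large $k$ in the subsequence, that is,
$$\langle\nabla f(x^*),u-x^k\rangle\ge0\qquad\forall u\in C.$$
Passing to the limit gives $x^*\in C^*$. Taking $u=x^*$ gives $\Phi(x^*,x^k)=\Phi(x^k,x^*)\le0$, so that $D_k(x^*)\le D_{k-1}(x^*)$ by \eqref{three}.

Since the subsequence was arbitrary, there are $\varepsilon>0$ and $k_0$ such that $k\ge k_0$ and $D_{k-1}(x^*)\le\varepsilon$ imply $D_k(x^*)\le D_{k-1}(x^*)$. It follows that $D_k(x^*)\to0$. By Lemma~\ref{Breg}(b), $x^k\to x^*$.
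\end{proof}

To build an unbounded sequence we need an interpolation lemma. It uses the standard regularized maximum \cite[Lemma~I.5.18]{Demailly}.

\begin{Lemma}\label{interp} Let $x^k\in\R^n$ be distinct points with $\|x^k\|\to\infty$. Let $\ell_k$ be affine functions that tend to $-\infty$ uniformly on bounded sets and satisfy
$$\ell_k(x^k)-\ell_l(x^k)\ge3\|x^k-x^l\|^2\qquad\forall k,l.$$
Then there is a convex function $\psi\in C^\infty(\R^n)$ that coincides with $\ell_k$ near $x^k$, for every $k$.
\end{Lemma}
\begin{proof}
Put $\varepsilon_k:=\min\{1,\inf_{l\ne k}\|x^k-x^l\|^2\}>0$. Let $\tau_k$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. Define
$$\psi(x):=\mathbb E\,\sup_k\big(\ell_k(x)+\varepsilon_k\tau_k\big).$$
On any ball, the supremum can be restricted to a fixed finite set of indices. There $\psi$ is the composition of an affine map with a mollification of the maximum function, so it is convex and $C^\infty$. For $l\ne k$ we have $\ell_k(x^k)-\ell_l(x^k)>\varepsilon_k+\varepsilon_l$. Hence, near $x^k$, the supremum is always attained at the index $k$, and $\psi=\ell_k$.
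\end{proof}

Write the points of $\R^7$ as $x=(w,z)$ with $w=(w_0,\dots,w_5)$, and consider the problem
\begin{equation}\label{ex}
\min\big\{f(x)=z+w_0w_3+w_1w_4+w_2w_5\,:\,x\ge0,\ w_0+w_2+w_4=1\big\}.
\end{equation}
Its optimal value is $0$, and this value is attained.

\begin{Theorem}\label{counter} There is a function $h_0\in C^\infty(\R^7)$ such that $h_0$ and $f+h_0$ are strongly convex, and Algorithm G for problem \eqref{ex}, started from a suitable feasible point, generates a sequence with $\|x^k\|\to\infty$.
\end{Theorem}
\begin{proof}
We prescribe the iterates and the gradients of $h_0$ at them, and then interpolate. The $w$-part of the sequence will spiral outwards along six faces on which the bilinear term vanishes, while $z$ decreases slowly to $0$. Coordinate indices in $\R^6$ are read modulo $6$, so that $\partial f/\partial w_j=w_{j+3}$. Put $k_i:=10^8i^8$, and note that $k_i-k_{i-1}\ge10^8i^7$. The iterates will be numbered by $k\ge k_{100}$.

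\medskip
\textit{Step 1: the iterates.} For $i\ge100$, let $\alpha_i$ be the even member and $\beta_i$ the odd member of $\{i,i+1\}$. Put
$$r_i:=\frac{9\alpha_i^8}{8\beta_i^7},\qquad\mbox{so that}\quad i\le r_i\le2i.$$
Let $a^i\in\R^6$ have the entry $1$ in position $\alpha_i$, the entry $r_i$ in position $\beta_i$, and zeros elsewhere. Set $w^{k_i}:=a^i$, and define $w^k$ for $k_{i-1}\le k\le k_i$, $i\ge101$, by linear interpolation in $k$. On this range, $w^k$ is supported in the positions $i-1,i,i+1$.

Put $x^k:=(w^k,k^{-1/2})$. These points are feasible and distinct. For $k_{i-1}\le k\le k_i$, the odd coordinates of $w^k$ add up to at least $i-1$. So $\|x^k\|\to\infty$.

For $k_{i-1}<k\le k_i$ we have
$$\|w^k-w^{k-1}\|\le\frac{5i}{10^8i^7}=\frac1{20}k_i^{-3/4}\le\frac1{20}k^{-3/4}.$$
The last coordinate also changes by less than $\frac1{20}k^{-3/4}$. Since $k^{1/4}-(k-1)^{1/4}\ge\frac14k^{-3/4}$, it follows that
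\begin{equation}\label{speed}
2\|x^k-x^l\|\le|k^{1/4}-l^{1/4}|\qquad\forall k,l\ge k_{100}.
\end{equation}

\textit{Step 2: the gradients.} Put $c_j:=j^8$ for odd $j$, and $c_j:=-j^9$ for even $j$. The following rules, applied to all $j\ge80$, define vectors $p^k\in\R^6$ for all $k\ge k_{90}$:
\begin{itemize}
\item if $j$ is odd, then $p^k_j=c_j$ for $k_{j-2}\le k<k_{j+4}$;
\item if $j$ is even, then $p^k_j=c_j$ for $k_{j-3}\le k\le k_{j+2}$, and $p_j^k$ passes linearly from $c_j$ to $c_{j+6}$ as $k$ runs from $k_{j+2}$ to $k_{j+3}$.
\end{itemize}
The odd coordinates of $p^k$ are nondecreasing in $k$, and the even ones are nonincreasing. Moreover,
\begin{equation}\label{const}
p^k_j=c_j\qquad\mbox{if }k_{i-1}\le k\le k_i\mbox{ and }j\in\{i-1,i,i+1\}.
\end{equation}

For $k>k_{100}$, put $\lambda^k:=\nabla f(x^k)+(p^k,-k)-(p^{k-1},-(k-1))$. We claim that
\begin{equation}\label{compl}
\lambda^k\ge0,\qquad\langle\lambda^k,x^k\rangle=0.
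\end{equation}
Let $k_{i-1}<k\le k_i$. The $z$-component of $\lambda^k$ is zero. The components in the positions $j=i-1,i,i+1$ are zero too, by \eqref{const} and because $w^k_{j+3}=0$. This proves the equality in \eqref{compl}. As $\nabla f(x^k)\ge0$, it remains to consider a position $j$ with $p_j^k<p_j^{k-1}$. This occurs only when $i$ is odd and $j=i-3$. In that case
$$p_j^{k-1}-p_j^k=\frac{(i+3)^9-(i-3)^9}{k_i-k_{i-1}}\le\frac{54(i+3)^8}{10^8i^7}\le i-1,$$
whereas $\frac{\partial f}{\partial w_j}(x^k)=w_i^k\ge\min\{r_{i-1},r_i\}\ge i-1$. So \eqref{compl} holds.

\medskip
\textit{Step 3: compatibility with convexity.} We show that
\begin{equation}\label{mono}
\langle p^k-p^l,w^k\rangle\ge0\qquad\forall k,l\ge k_{100}.
\end{equation}
Fix $i\ge100$, and consider $\varphi_i(t):=-(\alpha_i+t)^9+r_i(\beta_i+t)^8$ for $\alpha_i+t\ge9$. We have
$$\varphi_i'(t)=8(\beta_i+t)^7\Big[r_i-\frac{9(\alpha_i+t)^8}{8(\beta_i+t)^7}\Big].$$
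The fraction equals $r_i$ at $t=0$. It increases with $t$, because $8(\beta_i+t)>7(\alpha_i+t)$. Hence $\varphi_i(t)\le\varphi_i(0)$.

Given $l\ge k_{100}$, let $t$ be the multiple of $6$ with $k_{\beta_i+t-2}\le l<k_{\beta_i+t+4}$. Then $\alpha_i+t\ge96$ and $p^l_{\beta_i}=(\beta_i+t)^8$. Since $\alpha_i\le\beta_i+1$, we have $l\ge k_{\alpha_i+t-3}$, and therefore $p^l_{\alpha_i}\le-(\alpha_i+t)^9$. Thus
$$\langle p^l,a^i\rangle\le\varphi_i(t)\le\varphi_i(0).$$
If $k_{i-1}\le k\le k_i$ with $i\ge101$, then \eqref{const} gives $\langle p^k,a^i\rangle=\varphi_i(0)$ and $\langle p^k,a^{i-1}\rangle=\varphi_{i-1}(0)$. As $w^k\in[a^{i-1},a^i]$, inequality \eqref{mono} follows.

\medskip
\textit{Step 4: the decomposition.} Let $i(k)$ be the least $i$ with $k\le k_i$. Define the affine functions
$$\ell_k(x):=\langle p^k,w\rangle+i(k)^9(w_0+w_2+w_4-1)+2\sqrt k-kz+\|x-x^k\|^2-\|x\|^2.$$
With $i=i(k)$, the even coordinates of $p^k$ are $-i^9+O(i^8)$ and the odd ones are $O(i^8)$. Also $k=O(i^8)$ and $\|x^k\|=O(i)$. Hence $\ell_k(x)\le-i^9+O(i^8)(1+\|x\|)$, which tends to $-\infty$ uniformly on bounded sets. By \eqref{mono} and \eqref{speed},
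\begin{align*}
\ell_k(x^k)-\ell_l(x^k)&\ge\frac{(\sqrt k-\sqrt l)^2}{\sqrt k}-\|x^k-x^l\|^2\\
&\ge(k^{1/4}-l^{1/4})^2-\|x^k-x^l\|^2\ge3\|x^k-x^l\|^2.
\end{align*}

Take $\psi$ from Lemma~\ref{interp} and put $h_0(x):=\|x\|^2+\psi(x)$. The Hessian of $f$ has the eigenvalues $0$ and $\pm1$, so $h_0$ and $f+h_0$ are strongly convex. Furthermore,
$$\nabla h_0(x^k)=(p^k,-k)+i(k)^9\,\nabla(w_0+w_2+w_4).$$
The last term is orthogonal to $u-x^k$ for every feasible $u$. So \eqref{compl} gives
$$\langle\nabla f(x^k)+\nabla h_0(x^k)-\nabla h_0(x^{k-1}),u-x^k\rangle=\langle\lambda^k,u\rangle\ge0\qquad\forall u\in C.$$
Thus $x^k$ is the unique minimizer of $f+h_0-\langle\nabla h_0(x^{k-1}),\cdot\rangle$ on $C$. This means that $\{x^k\}$ is the sequence generated by Algorithm G from $x^{k_{100}}$.
\end{proof}

\section{Further Analysis}

The decomposition in Theorem~\ref{counter} arises from that of Algorithm B, with $\rho=2$, by adding the same smooth convex function $\psi$ to both components. Before this change, all sequences of Algorithm G converge \cite{CLY}. After it, one of them is unbounded, while all sequences of Algorithm M still converge $R$-linearly by Theorem~\ref{main}(c). The two algorithms differ only in whether the multipliers of a subproblem are discarded or passed on to the next one.

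\medskip
Near a locally unique solution, that is, a strict local minimizer, both algorithms behave well. Asymptotical stability for Algorithm B was proved in \cite{CLY} under the extra condition $\rho>\|Q\|$, and it was asked there whether this condition can be dropped. The following simple corollary removes it for solvable problems and covers all kernels.

\begin{Corollary} Suppose that \eqref{QP} has a solution and that $x^*$ is a locally unique solution. For every $\varepsilon>0$ there is $\delta>0$, independent of the kernel, with the following property. Every sequence generated by Algorithm G or Algorithm M with $\|x^0-x^*\|<\delta$ satisfies $\|x^k-x^*\|<\varepsilon$ for all $k$ and converges to $x^*$.
\end{Corollary}
\begin{proof}
We may assume that $f(x)>f(x^*)$ for all $x\in C$ with $0<\|x-x^*\|\le\varepsilon$. The function $f$ takes finitely many values on $C^*$ \cite[Lemma~3.1]{LT}. So there is $\gamma'>f(x^*)$ such that no such value lies in $(f(x^*),\gamma']$, and $f(x)>\gamma'$ for all $x\in C$ with $\|x-x^*\|=\varepsilon$. Choose $\delta\in(0,\varepsilon)$ such that $f(x)\le\gamma'$ whenever $\|x-x^*\|<\delta$.

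Since $g$ is convex, so is $f+D_k$. Hence $f\le f+D_k\le f(x^k)\le\gamma'$ on the segment $[x^k,x^{k+1}]$. No such segment can meet the sphere $\|x-x^*\|=\varepsilon$, so the sequence stays inside it. By Theorem~\ref{main}(a) or Theorem~\ref{alternative}, each cluster point is a KKT point. Its value lies in $[f(x^*),\gamma']$, so it equals $f(x^*)$. The cluster point is therefore $x^*$.
\end{proof}

The exponent in the rate $o(1/k)$ cannot be raised uniformly over all kernels, even over H\"older continuous ones.

\begin{Example}{\rm Let $f(x)=x$, $C=[0,1]$, and $h(x)=-x^p/p$ on $C$, where $0<p<1$. From $x^0=1$ and $y^0=-1$, Algorithm M gives $f(x^k)=(k+1)^{-1/(1-p)}$. The exponent tends to $1$ as $p\to0^+$.}
\end{Example}

The rates in Theorem~\ref{main} are asymptotic and depend on the sequence, so they are consistent with the exponential lower bounds of \cite{APPS1}. Three questions are not answered here:

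\vskip6pt
- Can Dini continuity be dropped from Theorem~\ref{main}(b)?

- Does boundedness persist for logarithmic barriers, which are infinite on the boundary of $C$ and so are not kernels in our sense?

- Can the function $h_0$ in an example like Theorem~\ref{counter} be a polynomial?

\begin{thebibliography}{99}

\bibitem{APPS1} I. Anagnostides, I. Panageas, N. Patris, T. Sandholm, (Doubly) exponential lower bounds for follow the regularized leader in potential games, arXiv:2601.23248 (2026).

\bibitem{APPS2} I. Anagnostides, I. Panageas, N. Patris, T. Sandholm, Follow the regularized leader does not converge in constrained optimization, arXiv:2610.35004 (2026).

\bibitem{BBT} H.H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. {\bf 42} (2017), 330--348.

\bibitem{BO} E. Blum, W. Oettli, Direct proof of the existence theorem for quadratic programming, Oper. Res. {\bf 20} (1972), 165--167.

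\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \textit{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BM} J.V. Burke, J.J. Mor\'e, Exposing constraints, SIAM J. Optim. {\bf 4} (1994), 573--595.

\bibitem{CT} G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. {\bf 3} (1993), 538--543.

\bibitem{CFS} H. Chen, J. Fan, A.M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536 (2026).

\bibitem{CS} H. Chen, A.M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035 (2026).

\bibitem{CLY} T.H. Cuong, Y. Lim, N.D. Yen, Convergence of a solution algorithm in indefinite quadratic programming, arXiv preprint, October 2018.

\bibitem{Demailly} J.-P. Demailly, \textit{Complex Analytic and Differential Geometry}, Institut Fourier, Grenoble, 2012.

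\bibitem{FFS} O. Faust, H. Fawzi, J. Saunderson, A Bregman divergence view on the difference-of-convex algorithm, Proceedings of AISTATS, 2023.

\bibitem{HSV} J. Hofbauer, S. Sorin, Y. Viossat, Time average replicator and best-reply dynamics, Math. Oper. Res. {\bf 34} (2009), 263--269.

\bibitem{Kiwiel} K.C. Kiwiel, Proximal minimization methods with generalized Bregman functions, SIAM J. Control Optim. {\bf 35} (1997), 1142--1168.

\bibitem{LHP} H.A. Le Thi, V.N. Huynh, T. Pham Dinh, Convergence analysis of difference-of-convex algorithm with subanalytic data, J. Optim. Theory Appl. {\bf 179} (2018), 103--126.

\bibitem{LPY} H.A. Le Thi, T. Pham Dinh, N.D. Yen, Properties of two DC algorithms in quadratic programming, J. Global Optim. {\bf 49} (2011), 481--495.

\bibitem{LA} V. Losert, E. Akin, Dynamics of games and genes: discrete versus continuous time, J. Math. Biol. {\bf 17} (1983), 241--251.

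\bibitem{LT} Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim. {\bf 2} (1992), 43--54.

\bibitem{MS} D. Monderer, L.S. Shapley, Fictitious play property for games with identical interests, J. Econom. Theory {\bf 68} (1996), 258--265.

\bibitem{Nesterov} Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. {\bf 120} (2009), 221--259.

\bibitem{Pauwels} E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689 (2023).

\bibitem{PL} T. Pham Dinh, H.A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, Acta Math. Vietnam. {\bf 22} (1997), 289--355.

\bibitem{Rock} R.T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{Thieu} N.N. Thieu, Dynamical systems and nonconvex quadratic programs, arXiv:2609.06088 (2026).

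\bibitem{Tuan} H.N. Tuan, Linear convergence of a type of iterative sequences in nonconvex quadratic programming, J. Math. Anal. Appl. {\bf 423} (2015), 1311--1319.

\end{thebibliography}

\end{document}
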